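# Latent rank recovery in large factor models with a sparse residual covariance: the minimax threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how weak the factors of a high-dimensional approximate factor model can be, if their number is to be recovered while the residual covariance is sparse and unknown. We consider $n$ Gaussian observations of $p$ variables. The residual covariance has variances at most one, at most $d$ non-zeros per row and spectral norm at most $M$. Under an incoherence condition which is necessary up to logarithms, the latent rank can be recovered if and only if the smallest latent eigenvalue exceeds, up to absolute constants,
$$\sqrt{\frac{pM}{n}}+\min\left\{M,\ \frac{d}{\sqrt{n\log(1+d^2/(pM))}}\right\}.$$
The rank may grow, and the other latent eigenvalues may be arbitrarily large. The threshold is attained in polynomial time by an entrywise sine correction of a preliminary low rank estimate. Criteria based on sample eigenvalues cannot attain it in general, and neither can nuclear norm plus $l_1$ norm penalization. When $d$ exceeds $\sqrt{pM}$ by a power of the logarithm and the threshold is below $M$, the same threshold holds for sub-Gaussian data.

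## 1 Introduction

Datasets with thousands of variables are now routine in economics, finance and the life sciences, and they are commonly summarized by a few latent factors. Any such summary starts by deciding how many factors there are.

We write the factor model for a centred $p$-dimensional random vector $x$ as
$$x=Bf+\epsilon, \tag{1}$$
where $B$ is a $p\times r$ matrix of rank $r$, and $f$ and $\epsilon$ are independent centred vectors with covariance matrices $I_r$ and $S^*$. The covariance matrix of $x$ is then
$$\Sigma^*=L^*+S^*,\qquad L^*=BB'.$$
We observe independent copies $x_1,\dots,x_n$ of $x$, and we set $\Sigma_n=n^{-1}\sum_k x_kx_k'$.

Since Chamberlain and Rothschild (1983), the two components have been told apart by their size: the eigenvalues of $L^*$ must dominate those of $S^*$. The usual criteria for the number of factors rest on this idea, as does the POET estimator of Fan et al. (2013). They lose any factor which lies inside the residual spectrum.

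Farnè and Montanari (2020, 2021) separate the components by their structure instead. They assume that $S^*$ is sparse and that the column space of $L^*$ is spread over many variables. Their ALCE estimator, which we take in the form
$$\min_{L\succeq0,\ S=S'}\ \tfrac12\|\Sigma_n-L-S\|_F^2+\psi\|L\|_*+\rho\sum_{i\ne j}|S_{ij}|, \tag{2}$$
is designed to recover the rank when the factors are not pervasive and the residual covariance is prominent. Their conditions are sufficient ones. They leave open the question behind the approach: given the sparsity and the size of the residual covariance, how weak can a factor be and still be counted?

In this paper we answer that question. Suppose that $S^*$ has variances at most one, at most $d$ non-zeros per row and spectral norm at most $M$, and define
$$\zeta=\frac{d^2}{pM},\qquad \tau=\frac{d}{\sqrt{n\log(1+\zeta)}},\qquad \lambda^*=\sqrt{\frac{pM}{n}}+\min\{M,\tau\}. \tag{3}$$
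We prove that the rank is recoverable when $\lambda_r(L^*)\ge C\lambda^*$, and that no method recovers it uniformly when only $\lambda_r(L^*)\ge c\lambda^*$ is known.

Formula (3) contains three regimes.

- As long as $d\le\sqrt{pM}$, the threshold is of order $\sqrt{pM/n}$, the sampling error of the residual covariance. The number of unknown non-zeros has no effect.
- For larger $d$, the non-zeros can conceal a factor of strength $d/\sqrt{n\log(1+\zeta)}$. The logarithm is in the denominator, whereas entrywise thresholding would put one in the numerator.
- When $\tau$ reaches $M$, sparsity no longer helps and sample eigenvalues are optimal.

The theoretical background is given in Section 2. In Section 3 we derive the estimator and state its consistency. Section 4 establishes its optimality. Section 5 shows that eigenvalue criteria and ALCE are not optimal, and Section 6 concludes. The proofs are in the appendices.

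## 2 Theoretical background

### 2.1 Notation

We denote by $\lambda_i(A)$ the eigenvalues of a symmetric matrix $A$ in descending order, and by $A_+$ its positive part. The $k\times k$ matrix of ones is $J_k$, and $J=J_p$. The entrywise product is $\circ$, and $h[A]$ is obtained by applying the function $h$ to each entry of $A$. We use the following norms.

(i) Element-wise: the Frobenius norm $\|A\|_F$ and $\|A\|_\infty=\max_{i,j}|A_{ij}|$.

(ii) Induced by vector: the spectral norm $\|A\|_2$ and the largest Euclidean row norm $\|A\|_{2,\infty}$.

(iii) Defined by factorization: the nuclear norm $\|A\|_*$ and $\gamma_2(A)=\inf\{\|X\|_{2,\infty}\|Y\|_{2,\infty}:A=XY'\}$, where complex factors are allowed.

It is classical that $\gamma_2$ is a norm, that $\gamma_2(A)=\max_iA_{ii}$ for $A\succeq0$, and that
$$\|A\|_\infty\le\gamma_2(A),\qquad \gamma_2(A\circ A_1)\le\gamma_2(A)\gamma_2(A_1),\qquad \|A\circ A_1\|_2\le\gamma_2(A)\|A_1\|_2. \tag{4}$$
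Throughout, $\ell=\log(np)$ and $U$ is an orthonormal basis of the column space of $B$. The positive constants $c,C$ may change from line to line. They are absolute for Gaussian data, and otherwise depend only on the constant $\kappa$ of Assumption 4.

### 2.2 State of the art

The criteria of Bai and Ng (2002), Onatski (2010) and Ahn and Horenstein (2013) read the rank from the eigenvalues of $\Sigma_n$. The theory of principal components for weak factors (Fan et al., 2024) also measures factor strength against $\|S^*\|_2$. When $S^*=I_p$, the detection threshold is of order $\sqrt{p/n}$ (Onatski et al., 2013; Cai et al., 2015). Zhang et al. (2022) estimate the loading space below the residual spectrum when the support of $S^*$ is known.

For an unknown support, the results come from low rank plus sparse decomposition. Hsu et al. (2011), Agarwal et al. (2012) and Netrapalli et al. (2014) give error bounds.

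Exact rank recovery is obtained by Chandrasekaran et al. (2012) for precision matrices. They need a smallest eigenvalue of order $\xi^{-3}\sqrt{p/n}$, where the incoherence $\xi$ is at most of order $1/d$. Farnè and Montanari (2021) require $\lambda_r(L^*)$ of order $p^{\alpha}/(\xi^{3}\sqrt n)$, where $p^\alpha$ is the size of the latent eigenvalues and $d\asymp p^\delta$ with $\delta\le1/2$. Up to logarithms, this asks for $n\ge p^{6\delta}$, however strong the factors are.

On the side of necessary conditions, Peng and Shen (2026) obtain the floor $\sqrt{p/n}$ for precision matrices. Farnè (2026) measures the need for a further factor by a Frobenius margin, and derives a detection floor in terms of that margin. To our knowledge, no earlier result identifies the dependence of the threshold on $d$ and $M$.

The closest idea comes from a different problem. Kotekal and Gao (2024) estimate the common mean of $N$ Gaussian variables, $k$ of which are shifted arbitrarily. For $\sqrt N<k\le N/4$ they obtain the rate $k/(N\sqrt{\log(ek^2/N)})$, which they report was also found by Carpentier and Verzelen. Their method, following Cai and Jin (2010), is based on the characteristic function. The form of the logarithm in (3), and the use of a sine, come from this work. In our problem the common mean becomes an unknown low rank matrix of unrestricted size, and the noise entries are dependent and need not be Gaussian.

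In comparison to the existing theory of rank recovery, our framework has the following features:

1. the necessary and the sufficient condition agree up to constants;
2. weak and pervasive factors may coexist, with no bound on their ratio;
3. the residual sparsity pattern is arbitrary, and $d$ may be as large as $p/(2\ell^3)$;
4. the dimension may be much larger or much smaller than the sample size.

## 3 Rank recovery under generalized pervasiveness

### 3.1 Derivation of estimates

The estimator uses $d$, $M$ and a bound $\nu$ on $\|U\|_{2,\infty}$. One may always take $\nu^2=1/(d\ell^3)$. The constants $c_0$ and $C_1$ below are fixed in the proofs.

If $\tau>M$, we form the $n\times n$ matrix with entries $x_k'x_l/n$. We let $\widehat r$ be the number of its eigenvalues that exceed the smallest one by more than $C_1\lambda^*$.

If $\tau\le M$, we proceed in three steps.

**Step 1.** Set $T=\lceil\ell\rceil$. Split the sample into batches $0,\dots,T-1$ of size $\lfloor n/(2T)\rfloor$, and a batch $T$ with the remaining $m\ge n/2$ observations. Let $\Sigma^{(j)}$ be the average of $x_kx_k'$ over batch $j$, and put
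$$\rho_*=\ell^2\tau/d,\qquad \rho_j=\max\{2^{1-j},\rho_*\},\qquad \psi_j=2d\rho_j,$$
$$\mathcal P=\{P:\ 0\preceq P\preceq I_p,\ \max_iP_{ii}\le\nu^2\}.$$
Start from $\widehat S_0=\widehat S_1=0$. For $j=0,\dots,T$, set $Y_j=\Sigma^{(j)}-\widehat S_j$ and solve the semidefinite program
$$P_j\in\arg\min_{P\in\mathcal P}\|(I_p-P)(Y_j)_+^{1/2}\|_2 .$$
Accuracy $\psi_j^{1/2}$ is enough, as it only changes constants. For $j\ge1$, define
$$H_j=Y_jP_{j-1}(P_{j-1}Y_jP_{j-1}+2\psi_jI_p)^{-1}P_{j-1},\qquad \widehat L_j=H_jY_j,$$
using a generalized inverse if needed. Then obtain $\widehat S_{j+1}$ from $\Sigma^{(j)}-\widehat L_j$ by setting to zero the entries of absolute value at most $\rho_{j+1}/2$.

This step alternates between the two components, as in Netrapalli et al. (2014). The matrix $\widehat L_j$ is a regularized Nyström approximation (Williams and Seeger, 2001).

**Step 2.** Set $\omega=c_0d/\tau$ and $t=\omega/\sqrt m$, and define
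$$\widehat L=\widehat L_T+\omega^{-1}\exp[t^2\widehat V/2]\circ\sin[\omega(\Sigma^{(T)}-\widehat L_T)]. \tag{5}$$
For Gaussian data we take $\widehat V=\widehat s\,\widehat s'$, where $\widehat s$ is the diagonal of $\Sigma^{(T)}-\widehat L_T$. For general data we take $\widehat V_{ij}=m^{-1}\sum_k\widehat\epsilon_{ki}^2\widehat\epsilon_{kj}^2$. Here $k$ runs over batch $T$, and $\widehat\epsilon_k$ is $(I_p-H_T)x_k$ with its entries clipped to $[-\ell,\ell]$.

**Step 3.** Let $\widehat r$ be the number of eigenvalues of $\widehat L$ above $C_1\tau$, and let $\widehat U$ collect the corresponding eigenvectors.

The reason for (5) is the following. Each entry of $\Sigma^{(T)}-\widehat L_T$ is the sum of a small estimation error, an entry of $S^*$ and sampling noise. The function $\sin(\omega\,\cdot)/\omega$ is almost linear in the first term, and it reduces the second to size $1/\omega$. The noise damps its mean by a factor which the exponential undoes. The result has a bias of order $d/\omega$ and a fluctuation of order $e^{Ct^2}\sqrt{pM/n}$. These balance at $\tau$.

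### 3.2 Consistency of estimates

**Assumption 1.** Each row of $S^*$ has at most $d$ non-zeros, $\max_iS^*_{ii}\le1$ and $\|S^*\|_2\le M$, where $d$ is an integer and $1\le M\le d$.

**Assumption 2.** $\|U\|_{2,\infty}\le\nu$, where $2/p\le\nu^2\le1/(d\ell^3)$.

**Assumption 3.** $r\le n/\ell$, $n\ge\ell^9$, and $p$ exceeds a sufficiently large constant.

The restriction $M\le d$ costs nothing, because the other two bounds in Assumption 1 imply $\|S^*\|_2\le d$.

The upper bound on $\nu^2$ cannot be relaxed by more than the factor $\ell^3$. To see this, let $L^*$ be $\lfloor M\rfloor J_d/(2d)$ padded with zeros, so that $\|U\|_{2,\infty}^2=1/d$. Then $L^*+I_p/2$ itself satisfies Assumption 1. Hence a factor of strength $\lfloor M\rfloor/2$ is unidentifiable for every $n$.

We denote by $\mathcal C(\lambda)$ the class of models that satisfy Assumptions 1–3 and have either $r=0$ or $\lambda_r(L^*)\ge\lambda$.

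**Theorem 1.** *Let $f$ and $\epsilon$ be Gaussian, and let $\lambda\ge C\lambda^*$. For every model in $\mathcal C(\lambda)$, with probability at least $1-1/(np)$, it holds $\widehat r=r$. If $\tau\le M$, then on the same event*
$$\|\widehat U\widehat U'-UU'\|_2\le C\left(\frac{\tau}{\lambda}+\sqrt{\frac{p}{n\lambda}}\right).$$
*In that case $\widehat S_T$ also vanishes wherever $S^*$ does, and has the correct sign wherever $|S^*_{ij}|>\rho_*$.*

Theorem 1 gives algebraic consistency in the sense of Farnè and Montanari (2020), for factors that may lie far below $\|S^*\|_2$. Its bounds do not involve $\lambda_1(L^*)$.

In the problem of Kotekal and Gao (2024), the logarithmic gain depends on the noise being Gaussian. Here each entry of $\Sigma_n$ is an average, and the gain survives under a tail condition alone.

**Assumption 4.** For some $\kappa\ge1$ and all vectors $v$, $\mathbb Ee^{v'f}\le e^{\kappa\|v\|^2/2}$ and $\mathbb Ee^{v'\epsilon}\le e^{\kappa v'S^*v/2}$.

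**Theorem 2.** *Suppose that Assumption 4 holds and that $\tau\le M$. If $\zeta\ge\ell^{22}$, the conclusions of Theorem 1 hold for the general version of (5). For any $\zeta$, if $\lambda\ge C\ell^2\tau$, the number of eigenvalues of $\widehat L_T$ above $C_1\ell^2\tau$ equals $r$ with probability at least $1-1/(np)$.*

Theorem 2 does not require uncorrelated residuals to be independent. We refer to Appendices B.1–B.3 for the proofs.

## 4 Optimality properties of the estimates

**Theorem 3.** *Let $f$ and $\epsilon$ be Gaussian. There is an absolute constant $c>0$ such that every estimator $\widetilde r$ satisfies*
$$\sup_{\mathcal C(c\lambda^*)}\Pr(\widetilde r\ne r)\ge\frac13 .$$
*This holds even if it is known that $r\le1$ and $S^*\succeq I_p/2$.*

Theorems 1 and 3 show that $\lambda^*$ is the minimax threshold. Since Gaussian models satisfy Assumption 4, the first part of Theorem 2 is optimal as well.

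The proof, in Appendix B.4, conceals a factor behind a random sparse residual. Their sum matches a model without factors in about $\log(1+\zeta)$ moments, entry by entry. The comparison is made for independent noisy entries, and is then transferred to the sample by simulation.

In the polynomial parametrization of Farnè and Montanari (2021), the two theorems give the following phase diagram.

**Corollary 1.** *Let $\lambda=p^\alpha$, $d\asymp p^\delta$, $M\asymp p^\beta$ and $n\asymp p^\gamma$, with $0\le\beta\le\delta<1$ and $\gamma>0$. In the Gaussian model, the rank can be recovered consistently over $\mathcal C(\lambda)$ if $\alpha>\alpha^*$, and it cannot if $\alpha<\alpha^*$, where*
$$\alpha^*=\max\left\{\frac{1+\beta-\gamma}{2},\ \min\left(\beta,\ \delta-\frac\gamma2\right)\right\}.$$

For instance, if $n\asymp p$ and $M=d$, then $\lambda^*\asymp\sqrt M$. A factor can then be counted even though its eigenvalue is only of the order of the square root of the largest residual eigenvalue.

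## 5 Eigenvalue criteria and ALCE

**Theorem 4.** *Let $f$ and $\epsilon$ be Gaussian.*

*(a) Any estimator of $r$ that depends only on the eigenvalues of $\Sigma_n$ errs with probability at least $1/2$ on some model in $\mathcal C(\lfloor M\rfloor/2)$.*

*(b) Let $M=1$, $p^3/n\to0$ and $d^2/p\to\infty$. There is an absolute constant $c>0$ such that, for any non-random $\psi,\rho>0$, any solution $\widehat L_{ALCE}$ of (2) satisfies*
$$\sup_{\mathcal C(cd/\sqrt n)}\Pr\{\operatorname{rank}(\widehat L_{ALCE})\ne r\}\to1 .$$

Part (a) states that eigenvalue criteria cannot go below $M$, whatever the sample size. Part (b) states that ALCE misses the threshold by a factor of order at least $\sqrt{\log(1+\zeta)}$, however it is tuned. The reason is that the $l_1$ penalty acts by clipping. Clipping below the noise level shrinks the factor and the residual by the same amount. The proof is in Appendix B.5.

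## 6 Conclusions

We have determined, up to absolute constants, the weakest factor that can be counted in a Gaussian approximate factor model with an unknown sparse residual covariance. The result supports the premise of Farnè and Montanari (2021), since sparsity does allow one to count factors which are invisible in the spectrum. It also shows that the best use of sparsity is not obtained by $l_1$ penalization.

Some questions remain open. We have not identified the best constants, and we have not optimized the powers of $\ell$ in the assumptions. For non-Gaussian data with $\tau\le M$ and $\zeta<\ell^{22}$, our bounds differ by a factor $\ell^2$. The estimator needs $d$ and $M$, and its numerical performance has not been studied. Serial dependence is not covered.

## Appendix A. Key results used in the proofs

In (A1) and (A2), $\xi$ is a centred vector with $\mathbb Ee^{v'\xi}\le e^{\kappa v'Sv/2}$ for all $v$. We take $u\ge1$ and write $b=\operatorname{tr}S+u\|S\|_2$.

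**(A1)** (Hsu et al., 2012.) $\|\xi\|^2\le Cb$ with probability at least $1-e^{-u}$.

**(A2)** (Koltchinskii and Lounici, 2017.) If $\xi$ has covariance $S$, the sample covariance $W$ of $m$ copies satisfies $\|W-S\|_2\le C(\sqrt{\|S\|_2b/m}+b/m)$ with probability at least $1-e^{-u}$.

**(A3)** (Pinelis and Sakhanenko, 1986.) Let $\xi_1,\dots,\xi_m$ be i.i.d. centred vectors with $\mathbb Ee^{\|\xi_1\|/b}\le2$. For $1\le u\le m$, their average has norm at most $Cb\sqrt{u/m}$ with probability at least $1-2e^{-u}$.

**(A4)** (Tropp, 2011.) Let $D_k$ be $p\times p$ martingale differences with $\|D_k\|_2\le b$. Suppose that $\sum_k\mathbb E_{k-1}D_kD_k^*$ and $\sum_k\mathbb E_{k-1}D_k^*D_k$ have norm at most $v$ almost surely. Then $\|\sum_kD_k\|_2\le C(\sqrt{vu}+bu)$ with probability at least $1-2pe^{-u}$.

**(A5)** (Pisier, 1986, Theorem 2.2.) Let $g,\tilde g$ be i.i.d. centred Gaussian vectors, and let $\mathcal F$ be a smooth matrix-valued map. For $q\ge1$,
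$$\mathbb E\|\mathcal F(g)-\mathbb E\mathcal F(g)\|_2^q\le(\pi/2)^q\,\mathbb E\|D\mathcal F(g)\tilde g\|_2^q .$$

**(A6)** (Bandeira et al., 2023, Corollary 2.2 and Lemma 2.5.) Let $Z$ be a centred Gaussian $p\times p$ matrix. Put $\sigma^2=\max(\|\mathbb EZZ'\|_2,\|\mathbb EZ'Z\|_2)$, and let $v^2$ be the spectral norm of the covariance matrix of its $p^2$ entries. Then $\|Z\|_2\le C(\sigma+v\log^{3/2}p+vu)$ with probability at least $1-e^{-u^2}$.

**(A7)** (Jiang and Li, 2015; Bubeck et al., 2016.) Let $\Sigma^*=I_p$ and $p^3/n\to0$, with Gaussian data. Then $\sqrt n(\Sigma_n-I_p)$ is within total variation $o(1)$ of a GOE matrix with unit off-diagonal variances.

## Appendix B. Proofs

### B.1 Preliminary results

In this subsection Assumptions 1–4 hold, $\tau\le M$, and $S=S^*$. We have $\log(1+\zeta)\le\min(\zeta,\ell)$, $r\le p\nu^2$ and $M\le d\le p/(2\ell^3)$. Therefore
$$\frac pn\le\sqrt{\frac{pM}{n}}\le\tau\le M,\qquad \frac\tau d\ge\frac1{\sqrt{n\ell}},\qquad r\le\frac n{\ell^3},\qquad M(r+\ell)\le p. \tag{6}$$
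In particular, $\rho_T=\rho_*$.

Consider a batch of size $m\ge n/(3\ell)$, and write its data matrix as $X=FB'+E$. Put
$$R=(F'F/m)^{1/2},\quad O=F(F'F)^{-1/2},\quad \Gamma=E'O,\quad W=E'E/m .$$
Splitting $X$ along the column space of $F$ gives
$$\frac{X'X}{m}=\widetilde B\widetilde B'+S+N,\qquad \widetilde B=BR+\frac{\Gamma}{\sqrt m},\qquad N=W-S-\frac{\Gamma\Gamma'}{m}. \tag{7}$$
All the terms that grow with the factor strengths are absorbed in $\widetilde B\widetilde B'$, which has rank at most $r$.

**Lemma B.1.** *Fix $P\in\mathcal P$. With probability at least $1-e^{-2\ell}$:*

*(a) $I_r/2\preceq R\preceq2I_r$, $\ \|\Gamma\|_2^2\le Cp$ and $\|\Gamma\|_{2,\infty}^2\le C\ell p\nu^2$;*

*(b) $\|W-S\|_2\le C(\sqrt{pM/m}+p/m)$ and $\|W-S\|_\infty\le C\sqrt{\ell/m}$;*

*(c) $\|N\|_2\le d\rho_*$, $\ \|N\|_\infty\le\rho_*/4$ and $\|NP\|_{2,\infty}\le\nu d\rho_*$.*

*Proof.* The bound on $R$ and part (b) follow from (A2), (A3) and (6), with $u=5\ell$.

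Condition on $F$. For a unit vector $w$, the vector $\Gamma w=\sum_k(Ow)_k\epsilon_k$ satisfies the hypothesis of (A1) with matrix $S$. A net of $5^r$ points gives $\|\Gamma\|_2^2\le C(p+M(r+\ell))\le Cp$. Each row of $\Gamma$ satisfies the same hypothesis with matrix $I_r$, so its squared norm is at most $C(r+\ell)\le C\ell p\nu^2$.

Row $i$ of $(W-S)P$ is an average of centred copies of $\epsilon_iP\epsilon$. Since $\operatorname{tr}(PSP)\le Mp\nu^2$, (A1) shows that (A3) applies with $b=C\nu\sqrt{Mp}$. Hence $\|(W-S)P\|_{2,\infty}\le C\ell\nu\tau$.

Combining these bounds with (6), we get
$$\|N\|_2\le C\ell\tau,\qquad \|N\|_\infty\le C\ell^{3/2}\tau/d,\qquad \|NP\|_{2,\infty}\le C\ell^{3/2}\nu\tau.$$
Part (c) follows because $\ell$ is large. ∎

**Lemma B.2.** *Let $Y=AA'+\mathcal E$ be symmetric, and let $0\preceq P\preceq I_p$. Suppose that*
$$\|\mathcal E\|_2\le\psi,\quad \|\mathcal EP\|_{2,\infty}\le\nu\psi,\quad \|(I-P)A\|_2^2\le C\psi,\quad \|A(A'A+\psi I)^{-1/2}\|_{2,\infty}\le C\nu .$$
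*Then $H=YP(PYP+2\psi I)^{-1}P$ satisfies*
$$\|AA'-HY\|_2\le C\psi,\qquad \gamma_2(AA'-HY)\le C\nu^2\psi,$$
$$\|H\|_{2,\infty}\le C\nu,\qquad \|(I-H)A\|_{2,\infty}\le C\nu\sqrt\psi .$$

*Proof.* Let $K=P\mathcal EP+2\psi I$, so that $\psi I\preceq K\preceq3\psi I$. Define
$$Z=(I+A'PK^{-1}PA)^{-1/2},\qquad A_1=AZ,\qquad E_1=\mathcal EPK^{-1/2},$$
$$T_1=ZA'PK^{-1/2},\qquad T_2=K^{1/2}(PYP+2\psi I)^{-1}K^{1/2}.$$
The matrices $Z$, $T_1$ and $T_2$ are contractions. Since $PYP+2\psi I=PAA'P+K$, the Woodbury identity gives $A'P(PYP+2\psi I)^{-1}=ZT_1K^{-1/2}$. It follows that
$$AA'-HY=A_1A_1'-A_1T_1E_1'-E_1T_1'A_1'-E_1T_2E_1',$$
$$H=(A_1T_1+E_1T_2)K^{-1/2}P,\qquad (I-H)A=(A_1-E_1T_1')Z .$$

Next, $A'A\preceq2A'P^2A+C\psi I$ implies $A'A+\psi I\preceq C\psi Z^{-2}$. Hence $Z^2\preceq C\psi(A'A+\psi I)^{-1}$. Therefore $\|A_1\|_2\le C\sqrt\psi$ and $\|A_1\|_{2,\infty}\le C\nu\sqrt\psi$. The same two bounds hold for $E_1$ by assumption, and the four claims follow. ∎

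**Lemma B.3.** *With probability at least $1-(T+1)e^{-2\ell}$, the following holds for all $j\le T$. The support of $\widehat S_j$ lies in that of $S$, and $\|\widehat S_j-S\|_\infty\le\rho_j$. For $j\ge1$, the conclusions of Lemma B.2 hold with $Y=Y_j$, $P=P_{j-1}$, $\psi=\psi_j$, and $A$ equal to the matrix $\widetilde B$ of batch $j$.*

*Proof.* Batch $j$ is independent of $P_{j-1}$. We may thus assume that Lemma B.1 holds for each batch with $P=P_{j-1}$, where $P_{-1}=0$. By part (a) and (6),
$$\|\Gamma\|_2^2/m\le\psi_j,\qquad \|\Gamma\|_{2,\infty}^2/m\le C\nu^2\psi_j. \tag{8}$$
The claim on $\widehat S_j$ is trivial for $j\le1$, and we proceed by induction.

By (7), $Y_j=\widetilde B\widetilde B'+\mathcal E$ with $\mathcal E=N+S-\widehat S_j$. The absolute row sums of $S-\widehat S_j$ are at most $d\rho_j$, and $\|P\|_{2,\infty}\le\nu$ on $\mathcal P$. Thus $\|\mathcal E\|_2\le\psi_j$ and $\|\mathcal EP_{j-1}\|_{2,\infty}\le\nu\psi_j$.

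It follows that $\widetilde B\widetilde B'-\psi_jI\preceq(Y_j)_+\preceq\widetilde B\widetilde B'+2\psi_jI$. The matrix $UU'$ belongs to $\mathcal P$, and by (8) its objective value is at most $\sqrt{3\psi_j}$. Hence $\|(I-P_j)\widetilde B\|_2\le2\sqrt{\psi_j}$, and so
$$\|(I-P_j)B\|_2\le6\sqrt{\psi_j}.$$
For $j\ge1$, we apply this bound at index $j-1$. Together with (8) and $\psi_{j-1}\le2\psi_j$, it gives $\|(I-P_{j-1})\widetilde B\|_2^2\le C\psi_j$.

By (8) again, $\widetilde B'\widetilde B+\psi_jI\succeq\frac12RB'BR$. Treating the two terms of $\widetilde B$ separately, we obtain
$$\|\widetilde B(\widetilde B'\widetilde B+\psi_jI)^{-1/2}\|_{2,\infty}\le\sqrt2\,\nu+\|\Gamma\|_{2,\infty}/\sqrt{m\psi_j}\le C\nu .$$
Lemma B.2 therefore applies, and
$$\|\Sigma^{(j)}-\widehat L_j-S\|_\infty\le\rho_*/4+C\nu^2d\rho_j\le\rho_{j+1}/2 .$$
Thresholding gives the claim for $\widehat S_{j+1}$. ∎

From now on all quantities refer to batch $T$, and we work on the event of Lemma B.3. Put $\Delta=\widetilde B\widetilde B'-\Gamma\Gamma'/m-\widehat L_T$. Then
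$$\Sigma^{(T)}-\widehat L_T=W+\Delta,\qquad \|\Delta\|_2\le C\ell^2\tau,\qquad \omega\gamma_2(\Delta)\le C\nu^2d\ell^2\le C/\ell. \tag{9}$$
We have $t^2\le2c_0^2\log(1+\zeta)$. We take $c_0$ small enough that $t^2\le\frac14\log(1+\zeta)$, which is at most $\ell$. Finally, we write $\Phi=\exp[\mathrm i\omega W]$.

**Lemma B.4.** *Suppose that a real symmetric matrix $V$ satisfies*
$$t^2\gamma_2(\widehat V-V)\le C\ell^{-2},\qquad \|\exp[t^2V/2]\circ\Phi-J\|_2\le Cd. \tag{10}$$
*Then $\|\widehat L-\widetilde B\widetilde B'\|_2\le C\tau$, and the conclusions of Theorem 1 hold.*

*Proof.* Let $\Theta=t^2(\widehat V-V)/2$ and $\Psi=\exp[t^2V/2]\circ\Phi$. By (5) and (9),
$$\widehat L-\widehat L_T=\omega^{-1}\sin[\omega\Delta]\circ\exp[\Theta]+\omega^{-1}\operatorname{Im}\big((\Psi-J)\circ\exp[\mathrm i\omega\Delta+\Theta]\big).$$
We expand in power series and use (4). The second term has norm at most $Cd/\omega\le C\tau$.

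The first term is $\Delta\circ\operatorname{sinc}[\omega\Delta]\circ\exp[\Theta]$, where $\operatorname{sinc}y=(\sin y)/y$. It differs from $\Delta$ in norm by at most
$$C\|\Delta\|_2\{\omega^2\gamma_2(\Delta)^2+\gamma_2(\Theta)\}\le C\tau.$$
Since $\|\Gamma\|_2^2/m\le Cp/n\le C\tau$, we get $\|\widehat L-\widetilde B\widetilde B'\|_2\le C_1\tau$ for a suitable $C_1$.

If $r\geq 1$ and $\lambda\ge C\tau$, then $\lambda_r(\widetilde B\widetilde B')\ge(\sqrt\lambda/2-C\sqrt{p/n})^2\ge\lambda/16$. Weyl's inequality gives $\widehat r=r$, also when $r=0$.

By the Davis–Kahan theorem, the span of $\widehat U$ is within $C\tau/\lambda$ of that of $\widetilde B$. The latter is within $4\|\Gamma\|_2/\sqrt{m\lambda}\le C\sqrt{p/(n\lambda)}$ of the span of $U$. The claim on $\widehat S_T$ is contained in Lemma B.3. ∎

It remains to verify (10). We will use the decomposition
$$\exp[t^2V/2]\circ\Phi-J=\exp[t^2V/2]\circ(\Phi-\mathbb E\Phi)+\big(\exp[t^2V/2]\circ\mathbb E\Phi-J\big). \tag{11}$$
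The product $\epsilon_i\epsilon_j$ has a bounded third moment. Expanding its characteristic function at $\omega/m=t/\sqrt m$ gives
$$\mathbb E\Phi_{ij}=\exp\{\mathrm i\omega S_{ij}-\tfrac12t^2\operatorname{Var}(\epsilon_i\epsilon_j)+O(t^3/\sqrt m)\}. \tag{12}$$
We also note that, by (6), $p/\sqrt m\le C\sqrt{pM}=Cd/\sqrt\zeta$.

### B.2 Proof of Theorem 1

**The case $\tau>M$.** The matrix $(x_k'x_l/n)$ can be written as $n^{-1}\sum_j\lambda_j(\Sigma^*)z_jz_j'$, with independent $z_j\sim N(0,I_n)$.

The first $r$ terms form a positive semidefinite matrix of rank $r$. As $r\le n/\ell$, its $r$-th eigenvalue is at least $\lambda/4$ with probability $1-e^{-cn}$.

By Weyl's inequality, the remaining $\lambda_j(\Sigma^*)$ are at most $M$ and sum to at most $p$. We apply Bernstein's inequality to quadratic forms over a net of $9^n$ unit vectors. With probability $1-e^{-n}$, the sum of the remaining terms is within $C(\sqrt{pM/n}+M)=C\lambda^*$ of a multiple of $I_n$. Hence $\widehat r=r$ for a suitable $C_1$.

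**The case $\tau\le M$.** We verify (10) with $V=ss'$, where $s$ is the diagonal of $S$. By (9) and Lemma B.1(b), $\|\widehat s-s\|_\infty\le C\sqrt{\ell/n}+\gamma_2(\Delta)$, which is bounded. Using $t^2/\omega=t/\sqrt m$, we find
$$t^2\gamma_2(\widehat V-V)\le Ct^2\|\widehat s-s\|_\infty\le C\ell^{3/2}/\sqrt n\le C\ell^{-2}.$$

Here $\operatorname{Var}(\epsilon_i\epsilon_j)=s_is_j+S_{ij}^2$. By (12), the entries of the second term of (11) are bounded on the support of $S$, and are $O(t^3/\sqrt m)$ elsewhere. Since $t^3\le C\sqrt\zeta$, its absolute row sums are at most $Cd+Cpt^3/\sqrt m\le Cd$. This also bounds its spectral norm.

For the first term of (11), we apply (A5) to $E\mapsto h[E'E/m]$, where $h$ is $\cos(\omega\,\cdot)$ or $\sin(\omega\,\cdot)$. The derivative in the direction of an independent copy $\widetilde E$ is $\omega(Z+Z')$, where
$$Z=K\circ(E'\widetilde E)/m,\qquad K=h'[W]/\omega,\qquad \|K\|_\infty\le1 .$$
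Given $E$, the matrix $Z$ is Gaussian, and $\operatorname{Cov}(Z_{ij},Z_{kl})=K_{ij}K_{kl}W_{ik}S_{jl}/m$. In particular, conditionally on $E$,
$$\mathbb EZZ'=W\circ(K\operatorname{diag}(S)K')/m,\qquad \mathbb EZ'Z=S\circ(K'\operatorname{diag}(W)K)/m .$$
By (4), the parameters of (A6) satisfy
$$\sigma^2\le(p\|W\|_2+M\operatorname{tr}W)/m,\qquad v^2\le M\|W\|_2/m.$$

Take $q=2\ell$. By (A2) and (6), the $L^q$ norm of $\|W\|_2$ is at most $CM$. By (A1), that of $\operatorname{tr}W$ is at most $Cp$. Thus (A6) bounds the $L^q$ norm of $\|Z\|_2$ by
$$C\big(\sqrt{pM/m}+M\ell^{3/2}/\sqrt m\big)\le C\sqrt{pM/m},$$
where we used $M\ell^3\le p$. By (A5) and Markov's inequality, $\|\Phi-\mathbb E\Phi\|_2\le Ct\sqrt{pM}$ with probability at least $1-2e^{-2\ell}$.

Finally, $\gamma_2(\exp[t^2V/2])\le e^{t^2/2}$, and $t^2e^{t^2}\le(1+\zeta)^{1/4}\log(1+\zeta)\le\zeta$. The first term of (11) therefore has norm at most $C\sqrt{\zeta pM}=Cd$. Lemma B.4 concludes the proof. ∎

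### B.3 Proof of Theorem 2

The last statement follows from Lemma B.3 and Weyl's inequality, as in Lemma B.4. For the first, we verify (10) with $V_{ij}=m^{-1}\sum_k\epsilon_{ki}^2\epsilon_{kj}^2$.

Put $\bar\epsilon_k=\epsilon_k\mathbf 1\{\|\epsilon_k\|_\infty\le\ell\}$. All the $\bar\epsilon_k$ equal $\epsilon_k$, except with probability $2npe^{-c\ell^2}$. The replacement changes the entries of $\mathbb EV$ and $\mathbb E\Phi$ by less than any fixed power of $1/(np)$.

Bernstein's inequality and $n\ge\ell^9$ give $\|V-\mathbb EV\|_\infty\le C\sqrt{\ell/m}$ with probability $1-e^{-2\ell}$. In particular, $\gamma_2(V)\le C$. We reduce $c_0$, if necessary, so that $\gamma_2(\exp[t^2V/2])\le\zeta^{1/4}$.

**Estimation of $V$.** Let $H=H_T$. From $X'=\sqrt m\,\widetilde BO'+E'(I-OO')$ we get
$$(I-H)X'-E'=\sqrt m\,(I-H)\widetilde BO'-\Gamma O'-HE'(I-OO').$$
We have $\|W\|_2\le CM$ and $\psi_T\le2\ell^2M$. By Lemma B.2 and (8), each row of this matrix has norm at most $C\ell\nu\sqrt{mM}$. Clipping does not increase the error.

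The matrices $V$ and $\widehat V$ are the Gram matrices of the vectors $(\epsilon_{ki}^2/\sqrt m)_k$ and $(\widehat\epsilon_{ki}^2/\sqrt m)_k$. The former have bounded norm, and the latter are within $C\ell^2\nu\sqrt M$ of them. Since $\nu^2M\le M/d\le1/\zeta$, we conclude that $t^2\gamma_2(\widehat V-V)\le C\ell^3/\sqrt\zeta\le C\ell^{-2}$.

**The second term of (11).** By (12), its entries are
$$\exp\{\mathrm i\omega S_{ij}+t^2S_{ij}^2/2+O(\ell^{3/2}/\sqrt m)\}-1.$$
By convexity, $e^{t^2S_{ij}^2/2}\le1+e^{t^2/2}S_{ij}^2$. Also, $\sum_jS_{ij}^2\le M$. The absolute row sums are thus at most $C(d+e^{t^2/2}M+\ell^{3/2}p/\sqrt m)\le Cd$.

**The first term of (11).** We work with the $\bar\epsilon_k$. Put $a=t/\sqrt m$ and $\Xi_k=\exp[\mathrm ia\bar\epsilon_k\bar\epsilon_k']-J$. Since $\Phi$ is the entrywise product of the independent matrices $J+\Xi_k$,
$$\Phi-\mathbb E\Phi=\sum_kK_k\circ(\Xi_k-\mathbb E\Xi_k),$$
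where $K_k$ is symmetric, depends only on $\bar\epsilon_1,\dots,\bar\epsilon_{k-1}$, and has $\|K_k\|_\infty\le1$. Each increment has norm at most $2pa\ell^2$.

The entries of $\Xi_k-\mathrm ia\bar\epsilon_k\bar\epsilon_k'$ are at most $a^2\ell^4$ in modulus. For a unit vector $v$,
$$\mathbb E_{k-1}\|(K_k\circ\bar\epsilon_k\bar\epsilon_k')v\|^2\le\ell^2\sum_i\mathbb E_{k-1}\Big|\sum_j(K_k)_{ij}v_j\epsilon_{kj}\Big|^2\le\ell^2pM .$$
Both predictable variations are therefore at most $2m(a^2\ell^2pM+p^2a^4\ell^8)\le C\ell^{10}pM$.

By (A4), $\|\Phi-\mathbb E\Phi\|_2\le C\ell^{11/2}\sqrt{pM}$ with probability $1-e^{-2\ell}$. The first term of (11) then has norm at most $C\ell^{11/2}\zeta^{-1/4}d\le Cd$. Lemma B.4 concludes the proof. ∎

### B.4 Proof of Theorem 3

We need two lemmas. The first is a moment-matching construction. Its nodes are a finite version of those in the interpolation formula for Bernstein's inequality (Boas, 1954). We write $\phi$ for the standard normal density.

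**Lemma B.5.** *Let $K\ge1$ be an integer, let $0<\eta<1$, and put $\vartheta=\eta/(4\sqrt K)$. There are probability measures $Q_0,Q_1$ on $[-\sqrt K/2,\sqrt K/2]$ with the following properties.*

*(a) $Q_0$ is symmetric, and the first $2K$ moments of $Q_0$ and $Q_1$ agree.*

*(b) $Q_0\{0\}\ge1-4\eta$ and $Q_1\{\vartheta\}\ge1-4\eta$.*

*(c) Let $g_i=Q_i*\phi$, and let $g_e,g_o$ be the even and odd parts of $g_1-g_0$. Then*
$$\beta_o=\int g_o^2/g_0\le9\eta^2e^{-2K},\qquad \beta_e=\int g_e^2/g_0\le9\eta^4e^{-2K}.$$

*Proof.* Take the nodes $0$ and $\pm y_j$, where $y_j=(2j-1)/(4\sqrt K)$ for $j=1,\dots,K$. The Lagrange weights for evaluation at $\vartheta$ are $w_0=\prod_k(1-\vartheta^2/y_k^2)\in[0,1]$ and
$$w_{\pm j}=\frac{\vartheta(\vartheta\pm y_j)}{2y_j^2}\,\Pi_j,\qquad \Pi_j=\prod_{k\le K,\,k\ne j}\frac{y_k^2-\vartheta^2}{y_k^2-y_j^2}.$$
The product formula for the cosine gives
$$\prod_{k\ge1,\,k\ne j}\left|1-\frac{(2j-1)^2}{(2k-1)^2}\right|=\frac{\pi(2j-1)}4 .$$
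The factors with $k>K$ are less than one, so $|\Pi_j|\le4/(\pi(2j-1))$. Put $u_j=|w_j|+|w_{-j}|=\vartheta|\Pi_j|/y_j$. Then
$$\sum_ju_j\le\pi\eta/2,\qquad |w_j+w_{-j}|\le\eta u_j .$$

The signed measure $\mu=\delta_\vartheta-w_0\delta_0-\sum_j(w_j\delta_{y_j}+w_{-j}\delta_{-y_j})$ annihilates polynomials of degree at most $2K$. Define
$$Q_0=b\Big\{\delta_0+\sum_ju_j(\delta_{y_j}+\delta_{-y_j})\Big\},\qquad Q_1=Q_0+b\mu,$$
where $b\ge1/(1+\pi\eta)$ normalizes $Q_0$. Both are probability measures, and (a) and (b) hold.

Let $\mu_k$ be the $k$-th moment of $\mu$. For $k>2K$, we have $|\mu_k|\le3\eta(\sqrt K/2)^k$ if $k$ is odd, and $|\mu_k|\le3\eta^2(\sqrt K/2)^k$ if $k$ is even.

Since $g_0\ge b\phi$, the Hermite expansion of $(\mu*\phi)/\phi$ bounds $\beta_o$ and $\beta_e$ by the sums of $\mu_k^2/k!$ over odd and even $k$, respectively. For $k>2K$ we have $(K/4)^k/k!\le(e/8)^k\le e^{-k}$. This proves (c). ∎

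The second lemma turns independent noisy entries into a Gaussian sample. Its first step is the Gaussian cloning device of Brennan et al. (2018). Reductions in the opposite direction are studied by Bresler and Harbuzova (2025).

**Lemma B.6.** *Let $q\le n$. There are an absolute constant $C_2\geq 1$ and a Markov kernel with the following property. Let $D$ be any symmetric $q\times q$ matrix with zero diagonal and $\|D\|_2\le n^{-1/5}$. Applied to independent variables $Y_{ij}\sim N(\sqrt{C_2n}\,D_{ij},1)$, $i<j$, the kernel produces a law within total variation $Cn^{-1/5}$ of $N(0,I_q+D)^{\otimes n}$.*

*Proof.* Append nine independent standard normals to $Y_{ij}$, then rotate and rescale. This gives ten independent $N(D_{ij},\sigma^2)$ variables, with $\sigma^2=10/(C_2n)$. Filling the diagonals with pure noise, we obtain five matrices $D_j=D+\sigma G_j$, $j=0,\dots,4$. The entries of the $G_j$ are independent standard normals, with no symmetry constraint.

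Let $\varphi(y)=\sum_{j=0}^5a_jy^j$ be the Taylor polynomial at zero of $(1+y-\frac14\sum_{j=0}^4y^{2j})^{1/2}$. Draw independent standard Gaussian $q\times n$ matrices $Z,Z_0,\dots,Z_4$. Set $X_5=a_5Z$ and, for $j=4,\dots,0$,
$$X_j=a_jZ+D_jX_{j+1}+Z_j\big(\tfrac14I_n-\sigma^2X_{j+1}'X_{j+1}\big)_+^{1/2}.$$
The output is $X_0$.

If $\sigma\|X_{j+1}\|_2\le1/2$, then, given the past, $X_j$ has the law of $a_jZ+DX_{j+1}+\frac12Z_j$. Consider the ideal recursion that always uses this last rule. All its iterates have norm at most $C\sqrt n$, with probability at least $1-6e^{-n/2}$. For $C_2$ large, the two recursions can therefore be coupled to agree with that probability.

The ideal output has independent centred Gaussian columns, with covariance
$$\varphi(D)^2+\tfrac14\sum_{j=0}^4D^{2j}=I_q+D+O(\|D\|_2^6),$$
where the remainder is measured in spectral norm. Its Kullback–Leibler divergence from the target is at most $Cnq\|D\|_2^{12}\le Cn^{-2/5}$. Pinsker's inequality concludes the proof. ∎

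We now prove the theorem. It suffices to construct two priors on $\mathcal C(c\lambda^*)$, with $r=0$ and $r=1$, under which the laws of the sample are within total variation $1/3$.

**Reduction to a bounded residual.** Put $k=\lfloor M\rfloor$, $q=\lfloor p/k\rfloor$ and $d_0=d/k\le q$. Note that $q\ge\ell^3$ is large.

Let $y\in\mathbb R^q$ be Gaussian with covariance $\theta zz'+S_0$, where $z\in\{\pm1\}^q$. Suppose that $0\preceq S_0\preceq2I_q$, and that $S_0$ has at most $d_0$ non-zeros per row. Form $x$ by repeating each entry of $y/2$ exactly $k$ times, padding with zeros, and adding independent $N(0,I_p/2)$ noise.

The vector $x$ satisfies Assumptions 1–3, with $S^*\succeq I_p/2$. If $\theta>0$, it has one factor, with eigenvalue $kq\theta/4$ and $\|U\|_{2,\infty}^2=1/(kq)\le2/p$. This construction cannot increase total variation.

Put $\zeta_0=d_0^2/q\le4\zeta$ and $\tau_0=d_0/\sqrt{n\log(1+\zeta_0)}$, so that $k\tau_0\ge\tau/2$. It is now enough to conceal, in dimension $q$, an eigenvalue $q\theta$ of order $\sqrt{q/n}$, and separately one of order $\min(1,\tau_0)$.

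**The term $\sqrt{q/n}$.** This part is classical. Take $S_0=I_q$, $z$ uniform and $\theta=c/\sqrt{nq}$. Under the alternative, the $n\times q$ data matrix is $\sqrt\theta\,\varrho\,vz'$ plus standard noise. Here $v$ is uniform on the unit sphere of $\mathbb R^n$, and $\varrho\le2\sqrt n$ with probability $1-e^{-n/2}$.

Given such a $\varrho$, and writing tildes for independent copies, the chi-square divergence from the null satisfies
$$1+\chi^2=\mathbb Ee^{\theta\varrho^2(v'\tilde v)(z'\tilde z)}\le\mathbb Ee^{\theta^2\varrho^4q(v'\tilde v)^2/2}\le(1-16c^2)^{-1/2}.$$
For small $c$ the total variation is below $1/3$.

**The term $\min(1,\tau_0)$.** If $d_0\le\sqrt q$ or $q\ge n\log2$, this term is at most $C\sqrt{q/n}$, and we are done. Otherwise we use that $\tau_0$ is continuous and increasing in $d_0$. Decreasing $d_0$ if necessary, we may assume that $d_0\ge\sqrt q$, $q\le n$ and $\tau_0\le1$.

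Apply Lemma B.5 with $K=\lceil\log(1+\zeta_0)\rceil$ and $\eta=cd_0/q$. Draw $z$ uniformly. Under hypothesis $h\in\{0,1\}$, draw independent $w_{ij}\sim Q_h$ for $i<j$. Let $D$ be symmetric with zero diagonal and
$$D_{ij}=z_iz_jw_{ij}/\sqrt{C_2n}.$$
The covariance of $y$ is $I_q+D$. We write it as $\theta zz'+S_0$, with $\theta=0$ if $h=0$ and $\theta=\vartheta/\sqrt{C_2n}$ if $h=1$. In the latter case $q\theta\asymp c\tau_0$, and $q\theta\le1/2$ for small $c$.

By Lemma B.5(b), the off-diagonal entries of $S_0$ are independently non-zero with probability at most $4cd_0/q$. As $d_0\ge\sqrt q$, Chernoff's bound shows that all rows have at most $d_0$ non-zeros, with probability $1-o(1)$.

By Lemma B.5(a), under both hypotheses the entries of $D$ are centred given $z$. They are bounded by $\sqrt{K/n}$ and have variance at most $\eta K/n$. We have $K\le C\log n$ and $d_0\le\sqrt{nK}$. Hence (A4) gives, with probability $1-o(1)$,
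$$\|D\|_2\le C\sqrt{d_0K\log q/n}+C\sqrt{K/n}\,\log q\le n^{-1/5}.$$
On these events $0\preceq S_0\preceq2I_q$. We condition the priors on them, which changes total variation by $o(1)$.

By Lemma B.6, it remains to compare the laws of $Y_{ij}=z_iz_jw_{ij}+N(0,1)$, $i<j$, under the unconditioned priors. For $h=0$, the $Y_{ij}$ are independent with density $g_0$. For $h=1$, given $z$, they are independent with densities $g_0+g_e+z_iz_jg_o$. Therefore
$$1+\chi^2=\mathbb E\prod_{i<j}(1+\beta_e+z_i\tilde z_iz_j\tilde z_j\beta_o)\le e^{q^2\beta_e/2}\,\mathbb Ee^{\beta_o(z'\tilde z)^2/2}\le\frac{e^{q^2\beta_e/2}}{\sqrt{1-q\beta_o}} .$$
The first inequality is valid because each factor is the integral of a non-negative function. By Lemma B.5(c),
$$q\beta_o\le\frac{9c^2\zeta_0}{(1+\zeta_0)^2}\le9c^2,\qquad q^2\beta_e\le\frac{9c^4\zeta_0^2}{(1+\zeta_0)^2}\le9c^4 .$$
For small $c$ the total variation is at most $1/4+o(1)$, and the theorem follows. ∎

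### B.5 Proof of Theorem 4

(a) Let $k=\lfloor M\rfloor$, and pad $J_k$ with zeros. The matrix $(I_p+J_k)/2$ is an admissible residual covariance, so it defines a model with $r=0$. The matrix $I_p/2+kJ/(2p)$ defines a model with one factor of strength $k/2$. The two matrices have the same eigenvalues, so the eigenvalues of $\Sigma_n$ have the same law in both models.

(b) Let $\mathcal T$ be $\Sigma_n$ with its diagonal removed and its entries clipped to $[-\rho,\rho]$. Minimizing (2) over $S$ leaves a convex Huber loss in $L$, whose gradient at zero is $-\mathcal T$. Thus $L=0$ is the unique solution if $\lambda_1(\mathcal T)<\psi$, and it is not a solution if $\lambda_1(\mathcal T)>\psi$.

Consider two models with $\Sigma^*=(I_p+D)/2$.

- In the first, $D=(J_d-I_d)/\sqrt n$ padded with zeros, and $r=0$.
- In the second, $D=2cdJ/(p\sqrt n)$, and there is one factor of strength $cd/\sqrt n$.

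By (A7), $2\sqrt n(\Sigma_n-\Sigma^*)$ is within total variation $o(1)$ of $(I+D)^{1/2}G(I+D)^{1/2}$, where $G$ is a GOE matrix. The latter law is within Kullback–Leibler divergence $Cp\|D\|_F^2\le Cpd^2/n\to0$ of that of $G$. We may therefore assume that the entries of $2\sqrt n\,\mathcal T$ above the diagonal are the independent variables $\sqrt nD_{ij}+G_{ij}$, clipped at $\varrho=2\sqrt n\rho$.

Put $b=\min(1,\varrho)$. The mean of $a+G_{12}$ clipped at $\varrho$ vanishes at $a=0$. For $a\in[0,1]$, its derivative $\Pr(|a+G_{12}|\le\varrho)$ lies in $[c_1b,b]$, with $c_1>0$ absolute. The centred entries are sub-Gaussian with constant $Cb$, so the centred matrix has norm at most $Cb\sqrt p$ with probability $1-o(1)$.

Hence, with probability $1-o(1)$, the quantity $2\sqrt n\,\lambda_1(\mathcal T)$ is at least $c_1b(d-1)-Cb\sqrt p$ in the first model. In the second model it is at most $2cbd+Cb\sqrt p$. Take $c=c_1/4$. Since $d/\sqrt p\to\infty$, the first bound eventually exceeds the second. Whatever $\psi$ is, the rank is then wrong in one of the two models. ∎
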